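# Dimension-free complexity theorems for nonlinear complementarity problems of $H$-matrices with coupled nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the complementarity problem for $Az+q+\varphi(z)$, where each $\varphi_i$ is continuous, nondecreasing in $z_i$, and an arbitrary Lipschitz function of at most $k$ other variables. We assume that a scaling is given in which the diagonal of $A$ dominates the off-diagonal entries and the Lipschitz constants with relative margin $1/N$. A randomized multilevel splitting method then computes any one component of the solution, with error $\varepsilon$ relative to a given bound on the solution, from $(N/\varepsilon)^{O(\log(k+2))}$ sampled rows. The cost does not depend on the dimension, and the exponent does not depend on the margin. The order $\log k$ of the exponent of $1/\varepsilon$ is optimal. The result follows from a theorem on general $P$-contractions, which need not be monotone or smooth.

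**Keywords** Nonlinear complementarity problem · $H$-matrix · Splitting method · $P$-contraction · Monte Carlo method

**Mathematics Subject Classification** 65C05 · 65Y20 · 90C33

## 1 Introduction

Given $A\in\mathbf R^{n\times n}$, $q\in\mathbf R^n$ and a nonlinear map $\varphi$, the problem NCP($f$) asks for $z\in\mathbf R^n$ with

$$f(z)=Az+q+\varphi(z)\ge 0,\qquad z\ge 0,\qquad z^Tf(z)=0. \tag{1}$$

The modulus-based matrix splitting method [1] was carried over to (1) in [2]. Zheng [3] proved its convergence for $H$-splittings of an $H_+$-matrix, with suitable parameters, when $\varphi$ is diagonal and has bounded nonnegative derivatives. Proofs of this kind rest on entrywise estimates of the form $|T(x)-T(y)|\le\mathcal L|x-y|$ with $\rho(\mathcal L)<1$. A map $T$ with this property is called a $P$-contraction [4].

For linear systems the same estimate gives much more than convergence. If $\mathcal L$ is scaled to have row sums at most $1-1/N$, the Ulam–von Neumann method computes one component of the solution at a cost polynomial in $N$ and $1/\varepsilon$ and independent of $n$; see [5–8]. We ask whether this survives for nonlinear problems.

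The published methods lose an exponential. Unrolling an iteration with $k$ variables per row reads $\varepsilon^{-O(N\log k)}$ rows. For Bellman equations, sparse sampling [9] is exponential in the horizon, and the multilevel method of [10] costs $\varepsilon^{-c}$ with an exponent that is unbounded as $N\to\infty$. Multilevel Picard bounds [11] are exponential in the product of the horizon and the Lipschitz constant. For optimal stopping with $N$ dates, a linear complementarity problem, Chen and Goldberg [12] obtain $\exp(O(\varepsilon^{-2}))N^{O(1/\varepsilon)}$. For general contractions in the maximum norm an exponential loss is unavoidable [9].

We show that for $P$-contractions it is avoidable. Suppose that the scaling is given and that each nonlinear term involves at most $k$ variables. Then $(N/\varepsilon)^{O(\log 2k)}$ queries suffice (Theorem 4.1), even if the terms are coupled, nonmonotone and nonsmooth. For fixed $k$ the running time is polynomial as well. Theorem 4.2 applies this to (1), and Theorem 5.1 shows that the exponent must grow like $\log k$. The absolute constant in the exponent is very large, so these are complexity theorems rather than a practical solver.

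The proof uses interval enclosures, as [13] does for complementarity problems of $H$-matrices, and the multilevel principle of [14,15]. Its main observation is that a $P$-contraction can be far from affine on a box only if it shrinks that box. This leads to a nonlinear analogue of an $H$-compatible splitting, whose explicit part needs to be sampled only rarely.

Section 2 fixes the assumptions. Section 3 treats the inner problems, and Sect. 4 constructs the splitting and proves the main theorems. Section 5 gives examples that show their limits, and Sect. 6 concludes.

## 2 Preliminaries

Inequalities between vectors are componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the maximum norm. The letter $C$ denotes absolute constants that may change from line to line. The projection onto an interval or box $I$ is $\Pi_I$. We write $I+\tau$ for a translate of $I$, and $I\oplus\tau$ for $I$ enlarged by $\tau$ at every end. Put

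$$\pi_\ell(t)=\Pi_{[0,\ell]}(t)=\tfrac12(|t|-|t-\ell|+\ell).$$

A *ramp* is a function $t\mapsto c+\pi_\ell(t-b)$. Compositions of ramps are ramps.

Real arithmetic, rounding and drawing a uniform random number have unit cost. If a random estimate lies in a fixed interval with probability at least $2/3$, the median of $O(\log(1/\gamma))$ independent copies lies there with probability at least $1-\gamma$. We also use the following standard fact.

**Lemma 1** *Let $T$ be a contraction of $\mathbf R^n$ with factor $1-1/K$ and fixed point $v$. Then $\|u-v\|\le K\|T(u)-u\|$. If $T$ preserves order, then $T(u)\le u$ implies $v\le u$, and $T(u)\ge u$ implies $v\ge u$.*

Throughout, $N\ge2$ and $\beta=1-1/N$.

**Assumption 1** The diagonal of $A$ is positive. Each $\varphi_i$ is continuous on $\mathbf R^n_+$, is nondecreasing in $z_i$, and depends on at most $k$ other variables $z_j$, with Lipschitz constants $\psi_{ij}$. All other $\psi_{ij}$ are zero. A vector $d>0$ is given with

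$$\sum_{j\ne i}(|a_{ij}|+\psi_{ij})d_j\le\beta a_{ii}d_i\qquad\text{for all }i. \tag{2}$$

Such $d$ and $N$ exist exactly when $\langle A\rangle-(\psi_{ij})$ is a nonsingular $M$-matrix, where $\langle A\rangle$ is the comparison matrix [16]. For $k=0$ this says that $A$ is an $H_+$-matrix.

*Reading row $i$* reveals $a_{ii}$, $q_i$, $d_i$, the sum $\sum_{j\ne i}|a_{ij}|d_j$, and the function $\varphi_i$, together with its variables and their $\psi_{ij}$ and $d_j$. It also returns a random index $J\ne i$, drawn with probability proportional to $|a_{iJ}|d_J$, and the sign of $a_{iJ}$. This is the usual random-walk access to a matrix [7], and $A$ may be dense.

**Definition 1** A *sampled $P$-contraction of arity $k\ge1$* is a map

$$T_i(x)=E_i\,g(x_{J_1},\dots,x_{J_k}),\qquad i=1,\dots,n.$$

A *query* at $i$ returns an independent sample of the indices $J_m$, of the function $g:\mathbf R^k\to[-1,1]$, and of weights $p_m\ge0$ with

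$$|g(x)-g(y)|\le\sum_m p_m|x_m-y_m|,\qquad |p|:=\sum_mp_m=\beta. \tag{3}$$

Weights with a smaller sum can be increased. The sample may be deterministic, in which case $T$ is a sparse $P$-contraction. We denote the fixed point by $x^*$.

## 3 A multilevel method for the inner problems

In the inner problems every nonlinearity is a ramp, so they are linear complementarity problems with two-sided bounds. The notation of this section is independent of (1).

A *system of width $\delta$ and horizon $K$* is an equation

$$v_i=r_i+E_i[\text{payoff}]$$

on a finite index set, accessed by independent calls. A call at $i$ returns an unbiased estimate of $r_i$ with variance at most $\delta^2$, and one of two outcomes:

- a *link* $(J,b,\ell)$ with $0\le\ell\le\delta$, whose payoff is $\pi_\ell(v_J-b)$;
- an *exit*, whose payoff is a hidden number in $[0,\delta]$.

At every index an exit has probability at least $1/K$.

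**Lemma 2** *There is an absolute constant $C_0$ with the following property. Let $0<\eta\le1/2$ and $K'\ge C_0\eta^{-4}K^{2/3}$. From a system of width $\delta$ and horizon $K$ one can build a system of width $\delta$ and horizon $K'$ whose solution differs by at most $6\eta\delta$. A new call uses at most $(K')^C$ old calls and operations, and does not inspect hidden payoffs. Each new exit is an old exit or has payoff zero.*

*Proof* Take $\delta=1$. Let $E'$ denote expectation restricted to links, and put $(Pu)_i=E_i'u_J$. Let $\epsilon_i\ge1/K$ be the exit probability, and $h_i\in[0,\epsilon_i]$ the contribution of the exits to the expected payoff. With $y=v-r\in[0,1]$ and $q=\Pi_{[-1,1]}(r_J-b)$, the system reads

$$y=h+E'\pi_\ell(y_J+q).$$

**Step 1. Construction.** Let $m=\lfloor K^{1/3}\rfloor$, $\bar q=E'q$ and $\Sigma=\sum_{t<m}(1-t/m)P^t$. Define, componentwise,

$$\phi=\Pi_{[-2,2]}(\Sigma\bar q),\qquad D=\bar q-(I-P)\phi,\qquad \mu=\max(1/m,|D|/5)\le1.$$

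Until Step 5 we treat $r$, $\phi$ and $\mu$ as known. With a fresh uniform $U\in[0,1]$, give each link the marks

$$a^-=\eta\lfloor U-(\phi_J+q)/\eta\rfloor,\qquad a^+=\eta\lfloor U+(\ell-\phi_J-q)/\eta\rfloor.$$

They satisfy $-5\le a^-\le a^+\le5$.

A *lower trial at level $a$* from index $j$ fails at once with probability $\mu_j$. Otherwise it makes a call at $j$. It fails on an exit or if $a^+<a$, succeeds if $a^-\ge a$, and otherwise continues from $J$. An *upper trial* is its mirror image.

To test a link, run $\nu=\lceil40/\eta\rceil$ lower trials at level $a^-$ and $\nu$ upper trials at level $a^+$, all from $J$. The link is *kept* if some trial fails. Let $\kappa$ be the probability of this, given the marked link.

A new call at $i$ follows links, summing their values $q$ into $S$, until it meets an exit or a kept link. The kept link's $q$ is not included. An exit is passed on. A kept link becomes an exit with payoff zero with probability $1/K'$, and otherwise becomes the link $(J,r_J-q,\ell)$. The new constant term is $r_i+ES$. The new solution is $r+y'$, where $y'$ is the fixed point of the order-preserving contraction

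$$T'(x)=h+E'\big[(1-\kappa)(x_J+q)+\kappa(1-1/K')\pi_\ell(x_J+q)\big].$$

**Step 2. The rounded problem.** Let $\tilde y$ solve the equation for $y$ with $[0,\ell]$ replaced by $[a^-,a^+]+\phi_J+q$. The ends move by at most $\eta$, so Lemma 1 gives $\|\tilde y-y\|\le\eta$. Put

$$u=\tilde y-\phi,\qquad \hat u=\Pi_{[a^-,a^+]}u_J,\qquad w=\hat u-u_J,\qquad \omega=\epsilon+E'|w|.$$

Then $|u|\le4$, $|w|\le3$, $1/K\le\omega\le3$, and

$$u=D+h+E'\hat u,\qquad |(I-P)\tilde y-\bar q|\le\omega. \tag{4}$$

Let $\Gamma=m^{-1}\sum_{t=1}^mP^t$. Since $\Sigma(I-P)=I-\Gamma$ and $|(I-\Gamma)\tilde y|\le2$, we have $|\phi-(I-\Gamma)\tilde y|\le\Sigma\omega$. Also $|(I-P)\Gamma\tilde y|\le2/m$. Hence $|D|\le2/m+2\sum_{t=0}^mP^t\omega$. Using $P^t\omega=\omega-(I-P)\sum_{j<t}P^j\omega$, we obtain

$$\mu\le1/m+(m+1)\omega+(I-P)L_0,\qquad\|L_0\|\le3m^2. \tag{5}$$

**Step 3. Few links are kept.** This is a form of Doob's upcrossing argument. Fix $a\in\eta\mathbf Z\cap[-5,5]$, and let $p_j^a$ be the failure probability of a lower trial from $j$. Put

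$$Z(F)=E'\big[1_{\{a^+<a\}}(a-\hat u)+1_{\{a^-<a\le a^+\}}F_J\big],$$

and let $F$ solve $F=20\mu+(1-\mu)(20\epsilon+Z(F))$. On $\{a^+<a\}$ we have $\eta\le a-\hat u\le10$, so $\eta p^a\le F\le20p^a$.

By (4), $(a-u)_+\le5\mu+Y$, where $Y=6\epsilon+Z((a-u)_+)\le10$. Thus $(a-u)_+\le15\mu+(1-\mu)Y$, and Lemma 1 gives $(a-u)_+\le F$.

The same holds for upper trials. So $|w|\le20p$, where $p$ is the larger of the two failure probabilities of the link. From $1-\kappa\le(1-p)^\nu\le(1+\nu p)^{-1}$ we get

$$|w|\le20\kappa,\qquad(1-\kappa)|w|\le\kappa\eta/2. \tag{6}$$

Moreover $F_J\ge a-\hat u-|w|$, and $\{a^-=a\}$ is disjoint from the two events in $Z$. Therefore

$$\eta E'[1_{\{a^-=a\}}p^a_J]\le PF-Z(F)+E'|w|\le(P-I)F+20\mu+20\omega.$$

Sum over the at most $11/\eta$ levels and over both kinds of trial, multiply by $\nu/\eta$, and use (5). This gives a vector $L_1$ with

$$E'\kappa\le C\eta^{-3}(1/m+m\omega)+(I-P)L_1,\qquad\|L_1\|\le C\eta^{-3}m^2. \tag{7}$$

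**Step 4. Comparison.** For $s=\tilde y_J+q$ and any number $\Delta\ge2\eta$,

$$\kappa[\pi_\ell(s+\Delta)-s-\Delta]\le w-\eta|w|/40. \tag{8}$$

Indeed, if $w\ge0$, then $s+w\ge-\eta$ and the left side is at most $(w-\eta)_+$. If $w<0$, then $s+w\ge\ell-\eta$, and by (6) the left side is at most $-\kappa(|w|+\eta)\le w-\kappa\eta/2$. The mirror image of (8) holds at $s-\Delta$.

Now take the vector $\Delta=3\eta e+L_1/K'$. For large $C_0$ its entries lie in $[2\eta,4\eta]$. By (7) and $K\omega\ge1$,

$$P\Delta-\frac{\eta}{40}E'|w|+\frac{E'\kappa}{K'}\le\Delta-\frac{\eta}{40}\omega+\frac{C(K/m+m)}{\eta^3K'}\,\omega\le\Delta.$$

With (8), this gives $T'(\tilde y+\Delta)\le\tilde y+\Delta$ and $T'(\tilde y-\Delta)\ge\tilde y-\Delta$. Hence $\|y'-y\|\le5\eta$.

**Step 5. Implementation.** Whenever a value of $r$, $\phi$ or $\mu$ is needed, use a fresh estimate with mean absolute error at most $\iota$. These values are Lipschitz functions of at most three nested expectations over paths of length at most $m$. Averaging therefore provides such an estimate from $(2m/\iota)^C$ calls. After $Q$ steps of the walk and its trials, abort with $S=0$ and an exit of payoff zero.

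The ideal procedure takes at most $K(1+2\nu m)$ steps on average. Couple the two procedures through the same outcomes and uniform variables. The probability of an abort or of a differing decision is at most

$$\gamma=K(1+2\nu m)/Q+CQ\iota/\eta.$$

In both procedures $|S|$ is at most the time to the first exit on their common path, whose second moment is at most $2K^2$. By Cauchy–Schwarz, the two fixed-point maps differ by at most $CQ\iota+CK\sqrt\gamma$. Choosing $Q$ and then $1/\iota$ as large fixed powers of $K'$ makes this at most $\eta/K'$. By Lemma 1 the solution moves by at most $\eta$.

Finally, averaging $CK^2$ independent copies of the estimate of $r_i+ES$ reduces its variance to at most 1. $\square$

The data of our inner problems will be expensive, and will be revealed gradually. A *cascade with unit $\delta$* is an equation $v_i=E_iF(v_J)$ in which $F$ is a random ramp and each sample $(J,F)$ is generated in steps $L,L-1,\dots,0$. After step $j$ the sample is either *closed*, meaning that $(J,F)$ is known, or *open*, meaning that a centre $c_j$ is known with $|F-c_j|\le2^j\delta$ surely. We require the following.

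1. After step $L$ all samples are open, with the same known centre.
2. Whatever its history, an open sample stays open in the next step with probability at least $1/10$.
3. A sample that is open after step 0 has $F\equiv c_0$.

Steps $j<0$ and $j>L$ do nothing.

**Theorem 3.1** *There is an absolute constant $C_1$ such that, for every integer $a\le L$, any component of the solution of a cascade can be estimated within $2^{a+2}\delta$ with probability at least $3/4$. The algorithm executes each step $j\ge a$ at most $C_1^{j-a+1}$ times, executes no step $j<a$, and uses at most $C_1^{L-a+1}$ other operations.*

*Proof* We use downward induction on $a$. For $a\ge L$, return $c_L$.

Otherwise renumber and rescale so that $a=0$ and $\delta=1$. Replace $F$ by $c_0$ in samples that are open after step 0. By Lemma 1 this moves the solution by at most 1.

Let $j_0$ be a large absolute constant and $j_{i+1}=\lfloor5j_i/4\rfloor$. For these levels $j$ we build systems $\mathcal S_j$ of width $\delta_j=2^{j+1}$ and horizon $K_j=2^{200j}$. An exit of $\mathcal S_j$ either has payoff zero, or is a sample open after step $j$, with payoff $F(v_J)-c_j+2^j$. This payoff depends on $v$. By requirement 2, its conditional mean is $(1-10^{-j})$-Lipschitz in $v$.

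At the first level $j\ge L$, every outcome is a fresh open sample and $r=c_L-2^j$. To pass from a level $j'$ to the next lower level $j$, we perform three operations.

*Advance.* Run each exit sample through step $j$. If it is still open, it remains an exit, and the change of centre is moved into $r$. The exit probability is now at least $1/K$, where $K=10^{j'-j}K_{j'}$.

*Narrow.* Every outcome other than an exit is now a known ramp in some $v_J$, with values in $[0,\delta_{j'}]$. Let $\hat v$ be the median of $Cj$ runs at $J$ of the algorithm for $a=j-4$. Precompose the ramp with the projection onto $[\hat v-2^j,\hat v+2^j]$, and move its minimum into $r$. The result is a link of length at most $\delta_j$. Averaging $C\delta_{j'}^2$ copies restores the variance bound for $r$.

As long as the current solution is within 2 of the original one, narrowing changes its payoff with probability at most $2^{-C'j}$, where $C'$ is as large as we wish. The contraction factor is at most $1-10^{-j}/K$. So the solution moves by at most $2^{-j}$.

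*Thin.* Apply Lemma 2 with $\eta=100^{-j}$ and $K'=K_j$. This is allowed because $\eta^{-4}K^{2/3}\le2^{194j}$. With the exit payoffs held fixed at the current solution, the error is at most $6\eta\delta_j$. The map from the vector used in the exit payoffs to the resulting solution contracts by $1-10^{-j}$. So the actual error is at most $6\eta\delta_j10^j=12\cdot5^{-j}$.

For large $j_0$ all these errors sum to at most 1.

In $\mathcal S_{j_0}$, run all exits through step 0. The resulting equation has known payoffs, and its width $\delta_*$ and contraction factor $\theta<1$ are absolute constants. Apply nested Monte Carlo with $Q$ calls per node. The mean errors at successive depths satisfy $\varepsilon_0\le2\delta_*$ and $\varepsilon_{t+1}\le\theta\varepsilon_t+2\delta_*/\sqrt Q$. So an absolute number $Q_0$ of calls gives mean error at most $1/2$. With probability at least $3/4$ the total error is at most $1+1+2=4$.

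A call to $\mathcal S_j$ uses at most $2^{Cj}$ calls to $\mathcal S_{j'}$ and as many recursive runs. The levels grow geometrically. Hence step $j$ is executed directly at most $Q_02^{Cj}$ times, and there are at most $Q_02^{Cj_i}$ runs with $a=j_i-4$. By induction, the total number of executions of step $j$ is at most

$$Q_02^{Cj}+\sum_iQ_02^{Cj_i}C_1^{\,j-j_i+5}\le C_1^{\,j+1}$$

for large $C_1$. The other operations obey the same recursion. $\square$

## 4 The splitting and the complexity theorems

Consider a sampled $P$-contraction. For a sample $(J,g,p)$ and a box $B\subset\mathbf R^k$, define the *defect*

$$\lambda(B)=\min_{\sigma\in\{\pm1\}^k}\ \operatorname*{osc}_{y\in B}\Big(\sum_m\sigma_mp_my_m-g(y)\Big),$$

where osc is the maximum minus the minimum. The defect increases with $B$. The function in brackets is nondecreasing in every $\sigma_my_m$, so the defect is determined by the values of $g$ at the corners.

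We next define reference intervals $X_i^s=[\underline X_i^s,\overline X_i^s]$ and numbers $\Lambda_s$ that depend on the sample. They occur only in the analysis. Write $X_J^s=\prod_mX^s_{J_m}$. Let $X_i^0=[-1,1]$, $\Lambda_0=4$, and

$$\overline X_i^{s+1}=E_i\Big[\max_{X_J^{s+1}}g+\frac{\Lambda_s}{10}\Big],\qquad \underline X_i^{s+1}=E_i\Big[\min_{X_J^{s+1}}g-\frac{\Lambda_s}{10}\Big],\qquad \Lambda_{s+1}=\lambda(X_J^{s+1})+\frac{\Lambda_s}{10}. \tag{9}$$

The first two equations define $X^{s+1}$ as the fixed point of a contraction on families of intervals containing $x^*$.

**Lemma 3** *The interval $X_i^s$ contains $x_i^*$ and has length at most $2N2^{-s}$.*

*Proof* We first show that

$$\lambda(B)\le2\Big(\sum_mp_m|B_m|-\operatorname*{osc}_Bg\Big), \tag{10}$$

where $|B_m|$ is the length of side $m$. Let $g$ attain its maximum at $a$ and its minimum at $b$, and choose signs with $\sigma_m(a_m-b_m)\ge0$. Between the two extreme corners in direction $\sigma$, the function $g$ increases by at least

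$$\operatorname{osc}g-\sum_mp_m(|B_m|-|a_m-b_m|)\ge2\operatorname{osc}g-\sum_mp_m|B_m|.$$

This proves (10).

Let $P_{ij}=E_i\sum_mp_m1_{\{J_m=j\}}$ and $G=(I-P)^{-1}\ge0$, so that $\|G\|=N$. By (9) and (10), the vector $w$ of lengths of $X^{s+1}$ satisfies

$$w+\tfrac12GE\lambda(X_J^{s+1})\le\tfrac15GE\Lambda_s.$$

Hence $GE\Lambda_{s+1}\le\frac12GE\Lambda_s$. So $\|GE\Lambda_s\|\le4N2^{-s}$, and the bound on the lengths follows. $\square$

An *$(s,\tau)$-enclosure* at $i$ is an interval $Y$ with $x_i^*\in Y\subseteq X_i^s\oplus\tau$. Its two ends can be computed separately. If $s=0$ or $\tau\ge2$, then $[-1,1]$ is such an enclosure.

Fix $s\ge0$ and $0<\tau<3$, and put

$$\eta=\tau/40,\qquad\zeta=\eta/40,\qquad\tau'=\tau-\zeta.$$

We shall build a cascade on the indices $(i,\pm1)$ whose solution lies between

$$\underline v_{(i,\sigma)}=\sigma x_i^*\qquad\text{and}\qquad\overline v_{(i,\sigma)}=\max(\sigma X_i^{s+1})+\tau'.$$

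It uses $(t,\eta)$-enclosures for $t\le s$, and $(s+1,2^j\tau)$-enclosures for $j\ge0$. For now, assume that these are always valid.

A sample at $(i,\sigma)$ begins with a query at $i$, with $g$ replaced by $\sigma g$. For a fixed sample we write $x^*$ for $x_J^*$, and $X$ for $X_J^{s+1}$.

**Boxes.** Let $B^0=[-1,1]^k$. For $t=1,\dots,s$, obtain the side $B_m^t$ as follows. Take a $(t,\eta)$-enclosure at $J_m$ and shrink it by $\eta$ at both ends, or to its midpoint if it is too short. Project the result onto $B_m^{t-1}$. If the image has length at most $\eta$, replace it by its midpoint.

The boxes are nested. By induction, each side is of one of two kinds:

- an interval of length greater than $\eta$, contained in $X_{J_m}^t$ and at distance at most $\eta$ from $x_m^*$;
- a point within $2\eta$ of $x_m^*$.

In particular $x^*\in W^t:=B^t\oplus2\eta$.

**Weights.** Put

$$\lambda_0=4,\qquad\lambda_t=\max\{\lambda(B^t),\lambda_{t-1}/10\},\qquad p_m^t=\min(p_m,\lambda_t/\eta).$$

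Then $p^0=p$ and $p^{t-1}/10\le p^t\le p^{t-1}$.

Let $Z$ be the set of point sides of $B^s$. Moving the point sides of $B^t$ to $x^*$ gives a sub-box of $X_J^t$. By induction, $\lambda_s\le\Lambda_s+4\eta\sum_{m\in Z}p_m$. Consequently

$$\lambda_s\le\Lambda_s+4\eta\sum_{m\in Z}p_m^s, \tag{11}$$

since (11) is trivial if $p_m^s<p_m$ for some $m\in Z$.

**Signs.** Let $\sigma^t$ attain $\lambda(B^t)$, keeping the previous signs on point sides. Call $m$ *oriented at stage $t$* if $p_m^t<p_m$.

The sign of a coordinate oriented at stage $t$ never changes afterwards. Otherwise both $g-p_my_m$ and $g+p_my_m$ would vary by at most $\lambda_t<p_m\eta$ on a segment of length greater than $\eta$.

**The splitting.** Let $\rho_m^t$ be the projection onto the translated interval $\sigma_m^tB_m^t+16\eta$. Define $M_t$ and $H_t$ by

$$g=M_t+H_t,\qquad M_t(y)=\sum_{u=1}^t\sum_m(p_m^{u-1}-p_m^u)\,\rho_m^u(\sigma_m^uy_m). \tag{12}$$

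Let $\overline M_t$ be the same sum with $\sigma_m^uy_m$ replaced by $\overline v_{(J_m,\sigma_m^u)}$.

The next lemma says that bounding $M_t$ and $H_t$ separately loses nothing at scale $\tau'$. This is the sense in which (12) resembles an $H$-compatible splitting.

**Lemma 4** *Let $0\le t\le s$, $y\in W^t$ and $\xi_m=\overline v_{(J_m,\sigma_m^t)}$. There is a set $S$, containing no point side of $B^t$, such that $\sum_{m\in S}p_m^t\le\lambda_t/\eta$ and*

$$\overline M_t+H_t(y)\le\max_Xg+\beta\tau'+\sum_mp_m^te_m. \tag{13}$$

*Here $e_m=\operatorname{dist}(y_m,X_m)-\tau'$ for $m\in S$, and $e_m=\max(\sigma_m^ty_m-\xi_m,-\eta)$ otherwise.*

*Proof* Reflect coordinates so that all $\sigma_m^t=1$. Then $\xi_m=\overline X_m+\tau'$. Write $\Pi=\Pi_{B^t}$.

Define $x\in X$ as follows. If $m$ is not oriented at stage $t$, let $x_m$ be the point of $X_m$ nearest to $\Pi y_m$. If $m$ is first oriented at stage $t_m\le t$, let

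$$x_m=\min\{\overline X_m,\ \max(x_m^*,\max B_m^{t_m})\}.$$

We move from $y$ to $\Pi y$, then to $\Pi x$, then to $x$, one coordinate at a time. For $z\in\{x,y\}$, let $u_m(z)$ be the last stage $u\le t$ with $z_m\in B_m^u$, or 0 if there is none. Between $z$ and $\Pi z$, use the path that projects the coordinates of $z$ in order of increasing $u_m(z)$. The move of coordinate $m$ then lies inside $B^{u_m(z)}$ whenever $u_m(z)\ge1$. The middle moves lie inside $B^t$.

A move of coordinate $m$ from $a$ to $b$ lowers $g$ by at most $p_m|a-b|$. If it lies inside $B^u$ and $m$ is oriented at stage $u$, it lowers $g$ by at most $p_m(a-b)+\eta p_m^u$.

Let $D_m$ be the total decrease in the three moves of coordinate $m$, and let $M_{t,m}$ be the part of $M_t$ that depends on that coordinate. Then

$$\overline M_t+H_t(y)-g(x)-\beta\tau'=\sum_mQ_m,\qquad Q_m=D_m+M_{t,m}(\xi_m)-M_{t,m}(y_m)-p_m\tau'.$$

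**Case (I): $m$ is not oriented.** Here $M_{t,m}=0$ and $p_m^t=p_m$. The first and last moves each have length at most $2\eta$. The total length is

$$|y_m-\Pi y_m|+\operatorname{dist}(\Pi y_m,X_m)\le\max\{\operatorname{dist}(y_m,X_m),4\eta\}.$$

Indeed, if the second term on the left exceeds $2\eta$, then $\Pi y_m$ lies between $y_m$ and $X_m$.

Let $S_0$ be the set of these coordinates with $y_m<\underline X_m-\tau'+\eta$. It contains no point side. With $S=S_0$ we have $Q_m\le p_me_m$, which settles the case if $\sum_{S_0}p_m\le\lambda_t/\eta$.

Otherwise make the middle moves of $S_0$ consecutively. Each raises its coordinate by more than $\eta$, so together they lower $g$ by at most $\lambda_t-\eta\sum_{S_0}p_m<0$. Thus $\sum_{S_0}Q_m\le(4\eta-\tau')\sum_{S_0}p_m$, and we may take $S=\emptyset$.

**Case (II): $m$ is oriented.** Drop the subscript $m$, and write $M$ for $M_{t,m}$. If $x<\overline X$, then $x+\tau'$ is above all the ramp intervals. So in every case $M(\xi)=M(x+\tau')$, and

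$$Q\le E_1+E_2+E_3-I,\qquad I=\int_y^{x+\tau'}(p-M'(z))\,dz.$$

Here $E_1,E_2,E_3\ge0$ bound the excess of the three decreases over $p(a-b)$, and only an upward move needs a positive bound.

The integrand is at least $p^t$ everywhere, and equals $p^t$ on $B^t+16\eta$. For $u<t$ it is at least $p^u$ outside $B^{u+1}+16\eta$. There are three possible upward moves.

- If $y<\Pi y$, put $u=u_m(y)$. The move has length at most $2\eta$, so $E_1\le4\eta p^u$ whether or not $m$ is oriented at stage $u$. Since $y\le x+2\eta$, the interval $[y,y+16\eta]$ gives $I\ge16\eta p^u$.
- If $\Pi y<\Pi x$, then $E_2\le\eta p^t$ and $I\ge\tau'p^t$.
- If $\Pi x<x$, put $u=u_m(x)$. Either $m$ is oriented at stage $u$, or $x=x^*$ and the move has length at most $2\eta$. So $E_3\le4\eta p^u$. Again $y\le x+2\eta$, and the interval $[x+16\eta,x+32\eta]$ gives $I\ge16\eta p^u$.

If any of these occurs, then $Q\le-I/4\le-\eta p^t$.

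If none occurs, then $Q\le-I$. When $x<\overline X$, we have $y\le x+2\eta$ and so $I\ge\eta p^t$. When $x=\overline X$, we have $-I\le p^t(y-\xi)$; for $y>\xi$ this uses $[\xi,y]\subseteq B^t+16\eta$. In all cases $Q\le p^te$. $\square$

We treat $M_t$ implicitly and $H_t$ explicitly. Let $L\ge\max(s,1)$ be the least integer with $2^L\tau\ge4$. Put $\tau_t=2^{s-t}\tau$ and $l=\lceil\log_2k\rceil$. For $t<0$ use the objects of stage 0.

To *freeze* a sample at a number means that $F$ is this constant, and that the sample stays open from then on with this centre.

**Method 1** *(one sample of the cascade)*

1. Make the query and set $c=a=2$. With probability $1-\beta$, freeze at 0 in the next step.
2. For $t=s-L+1,\dots,s$, perform the following step. Compute $B^t$ and a box $Y$ of $(s+1,\tau_t)$-enclosures. Give alternative $m\in\{1,\dots,k\}$ the probability $(p_m^{t-1}-p_m^t)/|p^{t-1}|$, and alternative 0 the probability $|p^t|/|p^{t-1}|$. Put
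$$a_m=\rho_m^t(\max\sigma_m^tY_m),\qquad a_0=\max_{Y\cap W^t}H_t\,/\,|p^t|,$$
and let $\bar a$ be their mean under these probabilities.
   - If $\bar a>a+2\tau_t$, freeze at $c$. If $\bar a<a-2\tau_t$, freeze at $c-2\tau_t$.
   - Otherwise replace $c$ by $c+\bar a-a$, and draw an alternative. For alternative 0, set $a=a_0$ and stay open with centre $c$. For alternative $m\ge1$, close with index $(J_m,\sigma_m^t)$ and $F(v)=c+\Pi_{[-\tau_t,0]}(\rho_m^t(v)-a_m)$.
3. With the last box $Y$, put $\rho_m(v)=\pi_\zeta(v-\max\sigma_m^sY_m+\zeta)$ and $w_m=(1-2^{-l})p_m^s$. Replace $c$ by $c+a_*-a$, where
$$a_*=\max_{y\in Y\cap W^s}\Big[H_s(y)-\sum_mw_m\rho_m(\sigma_m^sy_m)\Big]\Big/\,|p^s|.$$
4. Perform $l$ further steps. In each, with probability $1/2$, draw $m$ with probability $p_m^s/|p^s|$ and close with index $(J_m,\sigma_m^s)$ and $F=c+\rho_m$. A sample that survives has $F\equiv c$.

The maxima are computed on a grid and rounded upwards, with error at most $\zeta10^{-s}/2$. This error is at most $\zeta\min(|p^t|,\lambda_t/\eta)$ for every $t$.

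**Lemma 5** *Method 1 defines a cascade with unit $3\tau$, in which stage $t$ is step $s-t+l+1$. Its solution satisfies $\underline v\le v\le\overline v$.*

*Proof* An open sample stays open with probability at least $1/10$. Stage $t$ moves $c$ by at most $2\tau_t$, and part 3 moves it by at most $2\zeta$. Hence $|F-c|\le3\tau_t$ for a sample open after stage $t$, and $|F-c|\le\zeta$ after part 3. The initial radius also covers the value 0. So we have a cascade.

Condition on the query and on all enclosures, which we may imagine drawn in advance. At stage $t$, assign to alternative $m\ge1$ the lower and upper values $\rho_m^t(\underline v_{(J_m,\sigma_m^t)})$ and $\rho_m^t(\overline v_{(J_m,\sigma_m^t)})$. Assign to alternative 0 the values

$$\underline V_t=\frac{H_t(x^*)}{|p^t|},\qquad\overline V_t=\frac{\max_Xg+\beta\tau'-\overline M_t}{|p^t|}.$$

By (12), the lower values have mean $\underline V_{t-1}$, and the upper values have mean $\overline V_{t-1}$.

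Each $a_m$ is at least its lower value and at most its upper value plus $\tau_t$. For $a_0$ this follows from (13), because $e_m\le\tau_t-\tau'$ on $Y$. Thus at stage $t$

$$\underline V_{t-1}\le a\le\overline V_{t-1}+2\tau_t,\qquad\underline V_{t-1}\le\bar a\le\overline V_{t-1}+\tau_t. \tag{14}$$

The first pair of inequalities also holds for the initial $a=2$.

Consider the quantity $c-a_m+(\text{value of }m)$, where $m$ is the alternative just drawn. For either kind of value it is a martingale, starting from $\underline V_0$ or $\overline V_0$. If the sample closes in part 2, then $F(\underline v)$ is at least the lower martingale and $F(\overline v)$ is at most the upper one. By (14), the same holds if it freezes in part 2.

Now suppose that the sample reaches part 3, which has probability at most $|p^s|$. Taking $y=x^*$ in $a_*$ shows that the conditional mean of $F(\underline v)$ is at least the lower martingale. By (13), the conditional mean of $F(\overline v)$ exceeds the upper martingale by at most $\mathcal E/|p^s|$, where

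$$\mathcal E=\frac{\zeta\lambda_s}{\eta}+\sum_m\big[p_m^se_m+w_m(\rho_m(\xi_m)-\rho_m(y_m))\big].$$

Here $y$ is the maximizer in $a_*$, and the coordinates are reflected so that all $\sigma_m^s=1$. We bound the terms in three groups.

- The terms with $m\in S$ are at most $2\zeta p_m^s$, and sum to at most $2\zeta\lambda_s/\eta$.
- If $m\notin S$ and $y_m\ge\xi_m$, both points lie where $\rho_m$ has slope one. The term equals $2^{-l}p_m^s(y_m-\xi_m)\le\zeta\lambda_s/(k\eta)$.
- If $m\notin S$ and $y_m<\xi_m$, the ramp difference is at most $\min(\zeta,\xi_m-y_m)\le-e_m$, so the term is nonpositive. Every $m\in Z$ is in this group and has $e_m=-\eta$, so its term is at most $-\eta p_m^s/2$.

By (11),

$$\mathcal E\le\frac{\lambda_s}{10}-\frac\eta2\sum_{m\in Z}p_m^s\le\frac{\Lambda_s}{10}.$$

Given the query, therefore, $F(\underline v)$ has mean at least $g(x^*)$, and $F(\overline v)$ has mean at most $\max_Xg+\beta\tau'+\Lambda_s/10$. Take expectations and apply (9) and Lemma 1. $\square$

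**Theorem 4.1** *Let $T$ be a sampled $P$-contraction of arity $k$, and let $0<\varepsilon<1$. Any component of its fixed point can be computed within $\varepsilon$, with probability at least $2/3$, from at most*

$$(N/\varepsilon)^{C\log2k}$$

*queries. The number of evaluations of the sampled functions and of other operations is at most $(N/\varepsilon)^{Ck}$. The constant $C$ is absolute.*

*Proof* We define recursively a procedure that returns a valid end of an enclosure with probability at least $2/3$. The cases $s=0$ and tolerance at least 2 need no queries.

To obtain an $(s+1,\tau_*)$-enclosure with $\tau_*<2$, choose $\tau$ with

$$\tau_*=\tau-\zeta/2=(1-\gamma)\tau,\qquad\gamma=1/3200.$$

Apply Theorem 3.1 with $a=-17$ to the cascade of Method 1, and add $\zeta/4$ to the estimate. Its error is at most $\zeta/4$. By Lemma 5, the result at $(i,\sigma)$ is then a valid upper end for $\sigma x_i^*$.

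Stage $s-j$ is executed at most $C_1^{j+l+19}$ times. Compute every enclosure end that it needs as the median of $C(j+l+1)$ recursive runs. By a union bound, all ends used are valid with probability at least $11/12$. On this event the run coincides with a run in which each computed end is projected onto its valid range, and Lemma 5 applies to that run. If an invalid end makes an instruction undefined, stop with any output. The success probability is at least $3/4-1/12=2/3$.

Put $\Phi(s,\tau)=4\cdot80^s/\tau$ and $\Phi_*=\Phi(s+1,\tau_*)$. Stage $s-j$ causes at most $(2k)^CC^j$ recursive runs, with parameters $(s+1,2^j\tau)$ or $(s-j,\tau/40)$. Both have

$$\Phi\le(1-\gamma)2^{-j}\Phi_*.$$

Nontrivial runs have $\Phi>160$, so the recursion terminates. There are at most $(2k)^CC^L\le(2k\Phi_*)^C$ direct queries. By induction the number of queries is at most $\Phi^b$, provided that

$$(2k\Phi_*)^C+(2k)^C\sum_{j\ge0}C^j(1-\gamma)^b2^{-jb}\,\Phi_*^b\le\Phi_*^b.$$

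This holds when $b$ is a large absolute multiple of $\log2k$. The number of recursive runs obeys the same bound.

Each maximum in Method 1 is that of a 2-Lipschitz function on a bounded box, and needs $(C10^s/\tau)^k$ grid points. This gives the bound $\Phi_*^{Ck}$ for the operations.

Finally, take an $(s,\varepsilon/2)$-enclosure with $s=\lceil\log_2(4N/\varepsilon)\rceil$. By Lemma 3, its upper end is within $\varepsilon$ of $x_i^*$. $\square$

**Theorem 4.2** *Under Assumption 1, problem (1) has a unique solution $z^*$. Let $R>0$ be given with $z^*\le Rd$, and let $0<\varepsilon<1$. For any $i$, a randomized algorithm returns $\hat z_i$ with*

$$\Pr\big(|\hat z_i-z_i^*|\le\varepsilon Rd_i\big)\ge2/3$$

*after reading at most $(N/\varepsilon)^{C\log(k+2)}$ rows. It uses at most $(N/\varepsilon)^{C(k+1)}$ evaluations of components of $\varphi$ and other operations. The constant $C$ is absolute.*

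*Proof* Put $x_i=z_i/(Rd_i)$ and

$$\mu_i=\frac{\sum_{j\ne i}|a_{ij}|d_j}{a_{ii}d_i},\qquad y_i=E_i[-\operatorname{sgn}(a_{iJ})x_J],$$

with $y_i=0$ if $\mu_i=0$. Row $i$ of (1) says that

$$x_i=\Big(\mu_iy_i-\frac{q_i+\varphi_i(z)}{Ra_{ii}d_i}\Big)_+. \tag{15}$$

The right side is continuous and nonincreasing in $x_i$. So (15) determines $x_i$ as a function of $y_i$ and at most $k$ other $x_j$. Its Lipschitz constants are $\mu_i$ and $\psi_{ij}d_j/(a_{ii}d_i)$, which sum to at most $\beta$ by (2). The contraction principle gives existence and uniqueness.

Let $\chi_i$ be this function, with its value and its $x$-arguments projected onto $[0,1]$. Then

$$x_i=\chi_i(y_i,x),\qquad y_i=E_i[-\operatorname{sgn}(a_{iJ})\chi_J(y_J,x)]$$

is a sampled $P$-contraction of arity $k+1$, whose fixed point corresponds to $z^*$. A query reads at most two rows.

To avoid exact scalar solves, approximate $\chi_i$ by bisection on a fixed grid of $[-1,1]^{k+1}$, obtaining values $\hat\chi_i$. Replace $\chi_i(u)$ by

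$$\Pi_{[0,1]}\min_{u'\text{ in the grid}}\Big[\hat\chi_i(u')+\sum_mp_m|u_m-u_m'|\Big].$$

This function satisfies (3). With $(N/\varepsilon)^{C(k+1)}$ evaluations it is within $\varepsilon/(2N)$ of $\chi_i$ on the cube. By Lemma 1 the fixed point moves by at most $\varepsilon/2$. Now apply Theorem 4.1 with accuracy $\varepsilon/2$. $\square$

*Remark 1* By Lemma 1, any positive $R\ge N\max_i|f_i(0)|/(a_{ii}d_i)$ is admissible. For $k=0$, Theorem 4.2 covers the problem class of [2,3], once a scaling $d$ is supplied, without differentiability or a bound on $\varphi'$. It includes discounted optimal stopping, with an exponent that does not depend on the discount factor.

*Remark 2* With $A$ diagonal, Theorem 4.2 covers fully nonlinear maps $f$ with at most $k$ off-diagonal variables per row, provided that one matrix satisfying (2) bounds their slopes. Componentwise minima and maxima of finitely many maps with the same bounds are again of this kind. So vertical complementarity problems and Bellman–Isaacs equations with a common entrywise bound are included.

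## 5 Examples

We give two examples that limit possible improvements. The first shows that the exponent must grow with $k$, even for $N=2$. It uses the known construction of secret sharing from linear codes [17].

**Theorem 5.1** *There is an absolute $c>0$ with the following property. For all large $k$ and all $\varepsilon\le1/60$, every algorithm with the guarantee of Theorem 4.2 reads at least $\varepsilon^{-c\log k}$ rows on some problem with $A=I$, $N=2$, $d=e$ and $R=1$.*

*Proof* Choose a binary linear code with words $(c_0,\dots,c_k)$ whose distance and dual distance both exceed $k/10+2$. For large $k$, a random code of rate about $1/2$ has these properties, because the binary entropy of $1/10$ is less than $1/2$.

For $h\ge1$, define on codewords

$$g_h\big(20^{1-h}(c_1,\dots,c_k)\big)=20^{-h}c_0.$$

By the distance bound, this function satisfies the Lipschitz inequality in (3) with weights $1/(2k)$. Extend it to $\mathbf R^k$ with the same weights and with values in $[0,1]$.

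Index the variables by a complete $k$-ary tree of depth $D=\lfloor\log_{20}(1/(3\varepsilon))\rfloor$. At height $h\ge1$ let $f_i=z_i-g_h(z_{\text{children}})$. At a leaf let $f_i=z_i-b_i$.

Give the root a uniform bit $b$. Recursively, give the children of each node the last $k$ bits of a uniform codeword whose $c_0$ is that node's bit. This determines the $b_i$, and $z^*_{\text{root}}=20^{-D}b$. So an estimate within $\varepsilon$ determines $b$.

By the dual distance bound, any fewer than $k/10$ children of a node are jointly independent of its bit. Given fewer than $(k/10)^D$ leaves, fewer than $k/10$ subtrees of the root contain at least $(k/10)^{D-1}$ of them. By induction on $D$, these leaves are jointly independent of $b$.

Only the leaf rows depend on the bits. Hence every transcript of fewer than $(k/10)^D$ adaptive reads has the same probability for $b=0$ and $b=1$. Finally, $(k/10)^D\ge\varepsilon^{-c\log k}$. $\square$

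The second example shows that diagonal dominance of each Jacobian separately cannot replace (2).

*Example 1* On a binary tree of depth $D$, let $f_i=z_i-\beta\max(z_{2i},z_{2i+1})$ at inner nodes, and $f_i=z_i-b_i$ at leaves. Suppose that at most one $b_i$ equals 1 and the others are 0. Every Jacobian is diagonally dominant with margin $1/N$, but for $N>2$ condition (2) fails with $d=e$.

The root value is 0 or $\beta^D$, and deciding which takes $\Omega(2^D)$ reads. Thus accuracy $\varepsilon$ costs $\varepsilon^{-\Omega(N)}$. This is the standard obstruction for Bellman equations [9].

## 6 Conclusion

The entrywise contraction estimate behind the convergence theory for $H$-matrices also makes single components cheap to compute. Given the scaling, and with a bounded number of variables in each nonlinear term, one component costs a fixed polynomial in $N$ and $1/\varepsilon$, whatever the dimension. For $k$ coupled variables, the exponent of $1/\varepsilon$ in the number of rows read has exact order $\log k$.

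We have not determined the best constant in this exponent, or whether the factor $k$ in the exponent of the running time can be reduced to $\log k$.
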